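\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\sum\nolimits^{(j)}}
\newcommand{\out}{\sum\nolimits^{>L}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\begin{center}
{\Large\textbf{Inference for the Signed Pegram Autoregressive Model with an Arbitrary Innovation Distribution}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
The MESINAR(1) model of Wu and Wang mixes extended binomial thinning with Skellam innovations through Pegram's operator. Their limit theorem for conditional maximum likelihood (CML) assumes a consistent root of the likelihood equations and a nonsingular information matrix. We first prove its conclusions for the global maximizer without these assumptions. We then drop the Skellam assumption and maximize over all innovation distributions on $\Z$. This estimator is strongly consistent under a logarithmic moment. We find its limit distribution at rate $\sqrt n$ whenever the innovations have a finite mean, which is exactly the case of finite Fisher information. A necessary and sufficient condition is given for the limit to be Gaussian. It holds for every innovation distribution with full support, and under it the autoregressive parameters are estimated efficiently.\\
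{\it Key words and phrases}: Pegram's operator, Extended binomial thinning, CML estimator, Semiparametric efficiency, Boundary constraints.

\section{Introduction}
Differencing a series of counts gives a series with values in $\Z$, and several autoregressive models have been designed for such data. Kim and Park \cite{KP} used signed binomial thinning. Alzaid and Omair \cite{AO} combined extended binomial thinning with additive Skellam innovations. Recently, Aknouche, Francq and Goto \cite{AFG} treated a GARCH-type model on $\Z$ by quasi-likelihood, leaving its conditional distribution unspecified.

Pegram \cite{Pe} produced serial dependence by mixing rather than by addition. Biswas and Song \cite{BS} built ARMA-type processes on his operator, and Khoo, Ong and Biswas \cite{KOB} combined it with thinning. Wu and Wang \cite{WW} carried this combination to $\Z$ in their MESINAR(1) model. Their Theorem 1 states strong consistency and asymptotic normality for a root of the likelihood equations that is assumed to be consistent. It rests on seven conditions, one of which is nonsingularity of the Fisher information. The sign of the correlation is taken as known, and the innovations must be Skellam.

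The closest work on unrestricted innovations is that of Drost, van den Akker and Werker \cite{DAW}. They proved efficiency of nonparametric maximum likelihood for the additive, nonnegative INAR model of order $r$, under a moment of order $r+4$. Bootstrap inference for their estimator is developed in \cite{FJ}. These results concern a convolution and do not cover Pegram mixtures.

Here we strengthen the theorem of Wu and Wang in two steps. Theorem 1 proves its conclusions at every interior parameter value, with no further condition, for the maximizer over the whole noncompact parameter space and both signs. Theorems 2 and 3 are the main results. They allow an arbitrary unknown innovation distribution, and the limit theorem needs only a finite mean. In particular, the variance may be infinite and the support is unrestricted.

The proofs use some classical devices: Wald's consistency argument \cite{Wa}, the multinomial--Poisson transformation \cite{Ba}, Hellinger bounds for likelihood ratios \cite{IH}, and profiling \cite{MV}. The non-Gaussian limits are of the boundary type found by Chernoff \cite{Ch}. The main difficulty is that there are infinitely many innovation probabilities, most of which cannot be estimated with small relative error. Lemmas 3 and 4 control all of them at once.

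Section 2 sets up the model. Section 3 states the results on estimation, Section 4 applies them to examples, and Section 5 concludes. The proofs are in the Appendix.

\section{Definition and Basic Properties}
Throughout, $C$ and $c$ are positive constants that may change from line to line.

\subsection{Skellam Distribution}
For an integer $\nu\ge0$, the modified Bessel function $I_\nu=I_{-\nu}$ can be written as
\begin{equation}\label{bessel}
I_\nu(2x)=\frac{x^\nu}{\nu!}f_\nu(x^2),\qquad f_\nu(y)=\sum_{r\ge0}\frac{\nu!\,y^r}{r!\,(r+\nu)!}.
\end{equation}
For $y\ge0$ we have $f_\nu(y)\ge1$, and $f_\nu$ and all its derivatives lie between $0$ and $e^y$. The Skellam distribution with parameter $\theta=(\theta_1,\theta_2)\in(0,\infty)^2$ is
$$q_\theta(j)=e^{-\theta_1-\theta_2}(\theta_1/\theta_2)^{j/2}I_j\big(2\sqrt{\theta_1\theta_2}\big),\qquad j\in\Z.$$
Its mean is $\theta_1-\theta_2$ and its variance is $\theta_1+\theta_2$.

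\subsection{Extended Binomial Distribution}
For $0<p<1$ and $\beta>0$, extended binomial thinning sends $i$ to $j$ with probability
$$K_{p,\beta}(i,j)=\frac{I_j(2p\beta)\,I_{i-j}(2(1-p)\beta)}{I_i(2\beta)}>0.$$
By \cite{AO} (see also \cite[Section 2.2]{WW}), $K_{p,\beta}(i,\cdot)$ is the law of
\begin{equation}\label{rep}
X=\operatorname{sgn}(i)\,\mathrm{Bin}(|i|,p)+J_1+\dots+J_W .
\end{equation}
Here all variables are independent, $J_l\in\{-1,0,1\}$ with $P(J_l=1)=P(J_l=-1)=p(1-p)$, and
$$P(W=r)=\frac{|i|!\,\beta^{2r}}{r!\,(r+|i|)!\,f_{|i|}(\beta^2)}\le\frac{\beta^{2r}}{r!}.$$
Formula \eqref{rep} extends $K_{p,\beta}$ continuously to $p\in[0,1]$, $\beta\ge0$. It also gives
\begin{equation}\label{mom}
EX=pi,\qquad \operatorname{Var}X=p(1-p)(|i|+2EW),\qquad \frac{\partial EW}{\partial\beta}=\frac{2\operatorname{Var}W}{\beta}>0\quad(\beta>0).
\end{equation}

\subsection{Models and Properties}
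Let $\eta=(\phi,p,\beta)^\top\in\mathcal E=(0,1)^2\times(0,\infty)$, let $\delta\in\{-1,1\}$, and let $g$ be a distribution on $\Z$. With probability $\phi$, $Z_t$ is $\delta$ times a thinning of $Z_{t-1}$. Otherwise it is a fresh innovation $\varepsilon_t\sim g$. Thus $\{Z_t\}$ is a Markov chain with
\begin{equation}\label{model}
P(Z_t=j\mid Z_{t-1}=i)=k_{ij}(\eta)+(1-\phi)g(j),\qquad k_{ij}(\eta)=\phi K_{p,\beta}(i,\delta j).
\end{equation}
The choice $g=q_\theta$ is the MESINAR(1) model of \cite{WW}. Dots denote derivatives in $\eta$. We put $s_{ij}=\dot k_{ij}/k_{ij}$ and $m_{ij}=1+|i|+|j|$.

\begin{lemma}\label{kernel}
Let $U\subset\mathcal E$ be compact. The following hold uniformly in $\eta\in U$ and $i,j\in\Z$.

(a) The derivatives of $\log k_{ij}$ of orders $1,2,3$ are bounded by $Cm_{ij}$, and $|s_{ij}|\le C(1+|\delta j-pi|)$.

(b) $\sum_jk_{ij}|\delta j-pi|^r\le C(1+|i|)^{r/2}$ for $1\le r\le6$.

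(c) For some $\lambda\ge2$, $k_{ij}\le Ce^{-cm_{ij}}$ outside $\mathcal D=\{(i,j):|i|/\lambda\le|j|\le\lambda|i|\}$.

(d) If $h\in\R^3$ and, for every $j$, $h^\top\dot k_{ij}$ does not depend on $i$, then $h=0$.
\end{lemma}

\begin{lemma}\label{chain}
The chain is ergodic, and its stationary law satisfies $\pi_i>0$ and $\pi_i\ge(1-\phi)g(i)$ for all $i$. Variables $Z\sim\pi$ and $\varepsilon\sim g$ can be constructed so that $|Z|\le|\varepsilon|+R$, where $R$ has moments of all orders.
\end{lemma}
Both lemmas are proved in Appendix A.1.

\section{Estimation}
We observe $Z_0,\dots,Z_n$ from \eqref{model} with true values $(\eta_0,\delta_0,g_0)$, where $\eta_0\in\mathcal E$. The law of $Z_0$ is arbitrary. The conditional log-likelihood is
$$l_n(\eta,\delta,g)=\sum_{t=1}^n\log\{\phi K_{p,\beta}(Z_{t-1},\delta Z_t)+(1-\phi)g(Z_t)\}.$$
A CML estimator is any measurable choice of a global maximizer, defined arbitrarily when there is none.

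\subsection{CML Estimation with Skellam Innovations}
Let $\omega=(\phi,p,\beta,\theta_1,\theta_2)^\top\in\Omega=\mathcal E\times(0,\infty)^2$. Write $P_\omega$ for the kernel \eqref{model} with $\delta=\delta_0$ and $g=q_\theta$.

\begin{theorem}\label{par}
Suppose that $g_0$ is Skellam, let $\omega_0\in\Omega$ be the true value, and maximize $l_n$ over $\Omega\times\{-1,1\}$.

(a) Almost surely, the maximum is attained for all large $n$, $\hat\delta_n=\delta_0$ for all large $n$, and $\hat\omega_n\to\omega_0$.

(b) The matrix $\mathcal I=\sum_{i,j}\pi_i\nabla P_{\omega_0}(i,j)\nabla P_{\omega_0}(i,j)^\top/P_{\omega_0}(i,j)$ is finite and positive definite, and $\sqrt n(\hat\omega_n-\omega_0)\dto N(0,\mathcal I^{-1})$.
\end{theorem}
\begin{proof}See Appendices A.2 and A.3.\end{proof}

\subsection{CML Estimation with Arbitrary Innovations}
From now on, $(\hat\eta_n,\hat\delta_n,\hat g_n)$ maximizes $l_n$ over $\mathcal E$, both signs, and all distributions on $\Z$.

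\begin{theorem}\label{cons}
Suppose that $\sum_jg_0(j)\log(1+|j|)<\infty$. Almost surely, the maximum is attained for all large $n$, $\hat\delta_n=\delta_0$ for all large $n$, $\hat\eta_n\to\eta_0$, and $\sum_j|\hat g_n(j)-g_0(j)|\to0$.
\end{theorem}
\begin{proof}See Appendix A.2.\end{proof}

\subsubsection{The Likelihood Equations}
Take $\delta=\delta_0$ in $k_{ij}$. For any array $(F_{ij})$, write $F_t=F_{Z_{t-1}Z_t}$, and let $\col$ denote summation over those $1\le t\le n$ with $Z_t=j$. For a nonnegative summable sequence $x$, put
$$M_n(\eta,x)=\sum_j\Big\{\col\log(k_t(\eta)+x_j)-nx_j\Big\}-n\phi .$$
If $x\neq0$ and $u=\phi+\sum_jx_j$, then $(\phi,x)/u$ is a value of $(\phi,(1-\phi)g)$ in the model. The number $M_n(\eta,x)$ is the log-likelihood at that value plus $n(\log u-u)$, and the last term is largest at $u=1$. Hence, when $\hat\delta_n=\delta_0$, the pair $(\hat\eta_n,(1-\hat\phi_n)\hat g_n)$ maximizes $M_n$ with no constraint on the total mass.

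This problem separates over $j$. Let $\tilde a_j(\eta)$ maximize the expression in braces over $x_j\ge0$, let $e_1=(1,0,0)^\top$, and put
$$\tilde w_t(\eta)=\frac{k_t(\eta)}{k_t(\eta)+\tilde a_{Z_t}(\eta)},\qquad \Psi_n(\eta)=\frac1n\sum_{t=1}^n\tilde w_t(\eta)s_t(\eta)-e_1.$$
The likelihood equations become
\begin{equation}\label{lik}
\Psi_n(\hat\eta_n)=0,\qquad (1-\hat\phi_n)\hat g_n(j)=\tilde a_j(\hat\eta_n),\quad j\in\Z.
\end{equation}

\subsubsection{The Asymptotic Distribution}
Quantities written without an argument are evaluated at the true values. Put $a_j=(1-\phi_0)g_0(j)$, $P_{ij}=k_{ij}+a_j$, and
$$G=\sum_{i,j}\pi_i\frac{\dot k_{ij}\dot k_{ij}^\top}{P_{ij}},\qquad B_j=\sum_i\pi_i\frac{\dot k_{ij}}{P_{ij}},\qquad A_j=\sum_i\frac{\pi_i}{P_{ij}}\in[1,\infty].$$
These are the blocks of the information matrix of $M_n$. Define
$$\mathcal F=\{j:A_j<\infty\},\qquad \mathcal A=\{j\in\mathcal F:g_0(j)=0\}.$$
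Since $A_j\le1/a_j$, the set $\mathcal F$ contains the support of $g_0$. Let $c_j=B_j/A_j$ for $j\in\mathcal F$ and $c_j=0$ otherwise, and put
\begin{equation}\label{Gstar}
G_*=G-\sum_{j\in\mathcal F}\frac{B_jB_j^\top}{A_j}=\sum_{i,j}\pi_i\frac{(\dot k_{ij}-c_j)(\dot k_{ij}-c_j)^\top}{P_{ij}}.
\end{equation}
For $y=(S,(\xi_j)_{j\in\mathcal F})$ with $S\in\R^3$, write $\|y\|=|S|+\sum_j|c_j||\xi_j|$. For $h\in\R^3$, set
$$b_j(y,h)=\begin{cases}(\xi_j-B_j^\top h)/A_j,& g_0(j)>0,\\ \max\{\xi_j-B_j^\top h,0\}/A_j,& j\in\mathcal A,\\ 0,& j\notin\mathcal F,\end{cases}
\qquad \Phi_y(h)=Gh+\sum_jB_jb_j(y,h)-S.$$

\begin{proposition}\label{info}
The matrix $G$ is finite if and only if $\sum_j|j|g_0(j)<\infty$. In that case $G_*$ is positive definite and $\sum_{j\in\mathcal F}|B_j|A_j^{-1/2}<\infty$. Moreover, if $\|y\|<\infty$, then $\Phi_y$ has a unique zero $H(y)$, and
\begin{equation}\label{lip}
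|h-H(y)|\le C|\Phi_y(h)|,\qquad |H(y)-H(y')|\le C\|y-y'\|.
\end{equation}
\end{proposition}
\begin{proof}See Appendix A.4.\end{proof}

Let $Y=(S,(\xi_j)_{j\in\mathcal F})$ be centered Gaussian with
\begin{equation}\label{cov}
E[SS^\top]=G-e_1e_1^\top,\qquad E[S\xi_j]=B_j-e_1,\qquad E[\xi_j\xi_l]=A_j\one\{j=l\}-1.
\end{equation}
These are the covariances of the scores \eqref{scores} below. By Proposition \ref{info}, $E\|Y\|<\infty$.

Efficiency is measured against the submodels $u\mapsto(\eta_0+uh,\,a+ud)$ for $(\eta,(1-\phi)g)$, where $(h,d)\ne0$, $|d_j|\le Ca_j$ for some $C$, and $h_1+\sum_jd_j=0$. Such a submodel has score $\chi_{ij}=(h^\top\dot k_{ij}+d_j)/P_{ij}$. Its Cram\'er--Rao bound for $z^\top\eta$ is $(z^\top h)^2/E\chi_t^2$, with the expectation taken under stationarity.

\begin{theorem}\label{main}
Let $g_0$ be any distribution on $\Z$ with $\sum_j|j|g_0(j)<\infty$, and let $H=H(Y)$.

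(a) In $\R^3\times\ell^2(\Z)$,
$$\sqrt n\,(\hat\eta_n-\eta_0,\ \hat g_n-g_0)\dto\bigg(H,\ \Big(\frac{b_j(Y,H)+H_1g_0(j)}{1-\phi_0}\Big)_{j\in\Z}\bigg).$$
If $\sum_j\sqrt{g_0(j)}<\infty$, the convergence also holds in $\R^3\times\ell^1(\Z)$.

(b) This joint limit is Gaussian if and only if $\mathcal A$ is empty.

(c) If $\mathcal A$ is empty, in particular if $g_0(j)>0$ for all $j$, then
$$\sqrt n(\hat\eta_n-\eta_0)\dto N(0,\Sigma),\qquad \Sigma=G_*^{-1}-\phi_0^2e_1e_1^\top .$$
The matrix $\Sigma$ is positive definite. It is the semiparametric information bound: for each $z\in\R^3$, $z^\top\Sigma z$ is the supremum of the above Cram\'er--Rao bounds.
\end{theorem}
\begin{proof}See Appendices A.5 and A.6.\end{proof}

\begin{remark}
In case (c), Lemma \ref{expand} shows that $-\sqrt n\,\Psi_n(\hat\eta_n+h/\sqrt n)\to G_*h$ in probability for each $h$. Taking for $h$ the three unit vectors gives a consistent estimate of $\Sigma$.
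\end{remark}

The logarithmic moment of Theorem \ref{cons} is not enough for the rate $\sqrt n$.

\begin{proposition}\label{fail}
For every $(\eta_0,\delta_0)$ and every $\gamma\in(0,1/4)$, there is an everywhere positive $g_0$ with $\sum_j|j|^\gamma g_0(j)<\infty$ for which $\sqrt n(\hat\eta_n-\eta_0)$ is not bounded in probability.
\end{proposition}
\begin{proof}See Appendix A.7.\end{proof}

\section{Examples}
\subsection{Innovations with Full Support}
Theorem \ref{main}(c) covers Skellam, zero-inflated Skellam and discrete Laplace innovations. It also covers $g_0(j)\propto(1+|j|)^{-5/2}$, which has infinite variance. The estimator is the same in all these cases.

\subsection{Innovations with Restricted Support}
When $g_0$ has zeros, its tail decides whether the limit is Gaussian. If $g_0(j)=0$, then Lemmas \ref{kernel}(c) and \ref{chain} show that $A_j$ is at least a positive multiple of $\sum_ig_0(i)e^{c|i|}$. Hence $\mathcal A$ is empty when $|\varepsilon_t|$ has no exponential moment. For instance, $g_0(j)\propto j^{-5/2}\one\{j\ge1\}$ gives a Gaussian limit, although it lies on infinitely many boundary faces.

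Suppose instead that $|\varepsilon_t|$ has all exponential moments. By \eqref{rep}, for each $x>0$,
$$E(e^{x|Z_1|}\mid Z_0=i)\le C_x(1-p_0+p_0e^x)^{|i|}+C_x\le\tfrac12e^{x|i|}+C_x'.$$
Iteration and Fatou's lemma show that $\pi$ has all exponential moments. Formula \eqref{explicit} below gives $1/k_{ij}\le C_je^{C|i|}$, so every zero of $g_0$ belongs to $\mathcal A$. Poisson and finitely supported innovations therefore give a non-Gaussian joint limit.

\section{Conclusion and Prospect}
CML estimation in the signed Pegram model needs neither assumed regularity conditions nor a parametric family of innovations. Theorem \ref{main} gives the limit law in every case of finite information with $\eta_0\in\mathcal E$. We have not treated values of $\eta_0$ on the boundary of $\mathcal E$, where identifiability can fail. It also remains open whether a moment of order $\gamma\in[1/4,1)$ suffices for the rate $\sqrt n$.

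\appendix
\section{Appendix}
\subsection{Proof of Lemmas \ref{kernel} and \ref{chain}}
\begin{proof}[Proof of Lemma \ref{kernel}]
Replacing $j$ by $\delta j$, we may take $\delta=1$. By \eqref{bessel},
\begin{equation}\label{explicit}
K_{p,\beta}(i,j)=\frac{|i|!\,p^{|j|}(1-p)^{|i-j|}\beta^{|j|+|i-j|-|i|}}{|j|!\,|i-j|!}\cdot\frac{f_{|j|}(p^2\beta^2)f_{|i-j|}((1-p)^2\beta^2)}{f_{|i|}(\beta^2)}.
\end{equation}
The logarithm of the second factor and its derivatives are bounded on $U$, uniformly in $i,j$. This proves the first part of (a). Up to a bounded term,
$$s_{ij}=\Big(0,\ \frac{|j|}p-\frac{|i-j|}{1-p},\ \frac{|j|+|i-j|-|i|}\beta\Big)^\top.$$
As a function of a real variable $j$, this vector is uniformly Lipschitz and vanishes at $j=pi$. The second part of (a) follows.

In \eqref{rep}, $Ee^{2W}\le C$. Together with Hoeffding's inequality, this gives
$$P(|X-pi|\ge x)\le2e^{-x^2/(2+2|i|)}+Ce^{-x},$$
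which proves (b). With $\lambda=2/\min_Up$, we have $|j-pi|\ge(|i|+|j|)/(2\lambda)$ outside $\mathcal D$. So the same bound proves (c).

By (a) and (c), $k_{ij}$ and $\dot k_{ij}$ tend to $0$ as $i\to\infty$, and the sums $\sum_jj^rk_{ij}$ may be differentiated term by term. In (d) we thus have $h^\top\dot k_{ij}=0$ for all $i,j$. By \eqref{mom},
$$\sum_jk_{ij}=\phi,\qquad\sum_jjk_{ij}=\phi pi,\qquad\sum_jj^2k_{0j}=2\phi p(1-p)EW .$$
Differentiating these identities in the direction $h$ gives $h_1=0$, $h_2=0$ and $h_3=0$ in turn.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Start from $\varepsilon\sim g$ and apply the signed thinning $T$ times, where $T$ is independent of everything else and $P(T=r)=(1-\phi)\phi^r$, $r\ge0$. The law $\pi$ of the result is invariant for \eqref{model}, and $\pi\ge(1-\phi)g$. All transition probabilities are positive, so the chain is ergodic and $\pi_i>0$. Each thinning increases the modulus by at most $W$, whose moments are bounded uniformly in $i$. Take for $R$ the sum of these $T$ variables.
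\end{proof}

\medskip\noindent{\bf Conventions.} Fix a closed ball $U\subset\mathcal E$ centered at $\eta_0$. We use the martingale central limit theorem \cite{Bi}: if $X_t$ are stationary, ergodic, square integrable martingale differences, then $n^{-1/2}\sum_{t\le n}X_t\dto N(0,EX_1X_1^\top)$.

We may assume that the chain is stationary. Indeed, since $\pi_i>0$, its law under any initial distribution is absolutely continuous with respect to the stationary law. Almost sure statements and approximations in probability therefore carry over. Also, two copies of the chain can be coupled to agree from the first innovation onwards, so the normalized score sums keep their limit laws.

\subsection{Proof of Theorem \ref{par}(a) and Theorem \ref{cons}}
{\it Step 1. If the kernels \eqref{model} of a sequence $(\eta_n,\delta_n,g_n)$ converge pointwise to $(P_{ij})$, then the sequence converges to $(\eta_0,\delta_0,g_0)$.}

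Passing to subsequences, assume that $\delta_n=\delta$, $\eta_n\to(\phi,p,\beta)\in[0,1]^2\times[0,\infty]$, and $(1-\phi_n)g_n(j)\to a^*_j$ for all $j$. Assume also that $p_n\beta_n\to u$ and $(1-p_n)\beta_n\to v$ in $[0,\infty]$. Then $K_{p_n,\beta_n}$ has a pointwise limit $K^*$. If $\beta<\infty$, it is given by \eqref{rep}. If $\beta=\infty$, the relation $e^{-2x}I_\nu(2x)\sim(4\pi x)^{-1/2}$ as $x\to\infty$ gives
$$K^*(i,j)=\begin{cases}0,&u=v=\infty,\\ e^{-2u}I_j(2u),&u<\infty,\\ e^{-2v}I_{i-j}(2v),&v<\infty\ \ (\text{so that }p=1).\end{cases}$$
So there are two possibilities. Either $K^*(i,j)$ does not depend on $i$, or $K^*(i,\cdot)$ is a distribution with mean $pi$ and $K^*(i,j)\to0$ as $i\to\infty$.

Now $\phi K^*(i,\delta j)+a_j^*=k_{ij}+a_j$, and the right side depends on $i$. Hence the second possibility holds. Letting $i\to\infty$ gives $a^*=a$. Summing over $j$ gives $\phi=\phi_0$. Comparing means gives $\delta=\delta_0$ and $p=p_0<1$, which rules out $\beta=\infty$. Comparing variances gives $\beta=\beta_0$ by \eqref{mom}. Finally, $g_n\to g_0$ pointwise, hence in $\ell^1$.

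If the $g_n$ and $g_0$ are Skellam, the characteristic functions converge. Their moduli $\exp\{-(\theta_1+\theta_2)(1-\cos x)\}$ show that the Skellam parameters stay bounded. Since $\theta\mapsto q_\theta$ is continuous and injective on $[0,\infty)^2$, they converge to the true ones.

{\it Step 2.} Let $q(j)\propto(1+|j|)^{-2}$ be a distribution. By Jensen's inequality and Lemma \ref{chain},
$$-\sum_{i,j}\pi_iP_{ij}\log P_{ij}\le-\sum_j\pi_j\log q(j)<\infty.$$
Fix a sample path on which the relative frequency of each transition $(i,j)$ tends to $\pi_iP_{ij}$ and $n^{-1}l_n(\eta_0,\delta_0,g_0)\to\sum\pi_iP_{ij}\log P_{ij}$. Almost every path has these properties.

Take any parameters with $l_n(\eta_n,\delta_n,g_n)\ge l_n(\eta_0,\delta_0,g_0)$, and let $P^*$ be a pointwise limit of their kernels along a subsequence. Its row sums are at most $1$. All logarithms involved are nonpositive, so Fatou's lemma gives
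$$\sum_{i,j}\pi_iP_{ij}\log P^*_{ij}\ge\sum_{i,j}\pi_iP_{ij}\log P_{ij}.$$
By the equality case of Jensen's inequality, $P^*=P$. Step 1 shows that $(\eta_n,\delta_n,g_n)$ converges to the true value.

It remains to show that the maximum is attained. By what was just proved, for large $n$ the supremum is unchanged if we require $\delta=\delta_0$ and $\eta\in U$. In Theorem \ref{par}, we may also restrict $\theta$ to a compact neighborhood of its true value. In Theorem \ref{cons}, we may require $g$ to be supported on $\{Z_1,\dots,Z_n\}$, since moving mass to this set does not decrease $l_n$. In both cases we are maximizing a continuous function over a compact set. \hfill$\square$

\subsection{Proof of Theorem \ref{par}(b)}
By Lemma \ref{kernel}(a) and \eqref{bessel}, the logarithm of each summand in \eqref{model} has derivatives of orders $1,2,3$ bounded by $Cm_{ij}$ near $\omega_0$. So the derivatives of $\log P_\omega(i,j)$ of order $r\in\{1,2,3\}$ are bounded by $Cm_{ij}^r$. By Lemma \ref{chain}, $m_t$ has all moments, and $\mathcal I$ is finite. The terms of $\sum_jP_\omega(i,j)=1$ decay exponentially in $|j|$, locally uniformly in $\omega$, so this identity may be differentiated twice. Thus the scores are martingale differences, and
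$$n^{-1/2}\nabla l_n(\omega_0)\dto N(0,\mathcal I),\qquad n^{-1}\nabla^2l_n(\omega_0)\to-\mathcal I .$$
The third derivatives of $l_n/n$ are $O_p(1)$, uniformly near $\omega_0$.

Suppose that $(h,z)\in\R^3\times\R^2$ is in the kernel of $\mathcal I$. Then for all $i,j$,
$$h^\top\dot k_{ij}-h_1q_\theta(j)+(1-\phi_0)z^\top\nabla q_\theta(j)=0.$$
Lemma \ref{kernel}(d) gives $h=0$. The Skellam mean and variance then have derivative zero in the direction $z$, so $z=0$. Hence $\mathcal I$ is positive definite. By (a), $\nabla l_n(\hat\omega_n)=0$ for large $n$, and Taylor's formula gives $(\mathcal I+o_p(1))\sqrt n(\hat\omega_n-\omega_0)=n^{-1/2}\nabla l_n(\omega_0)$. \hfill$\square$

\subsection{Proof of Proposition \ref{info}}
Put $w_{ij}=k_{ij}/P_{ij}$ and $\sigma_{ij}=1+|s_{ij}|$. By Lemma \ref{chain}, $g_0$ has a finite mean if and only if $\pi$ has. By Lemma \ref{kernel}(a,b),
$$\operatorname{tr}G\le\sum_{i,j}\pi_ik_{ij}|s_{ij}|^2\le C\sum_i\pi_i(1+|i|).$$
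For the converse, \eqref{mom} gives $\sum_j(\delta_0j-p_0i)\partial_pk_{ij}=\phi_0i$. By the Cauchy--Schwarz inequality and Lemma \ref{kernel}(a,b),
$$\phi_0^2i^2\le\sum_j(\delta_0j-p_0i)^2|\partial_pk_{ij}|\cdot\sum_j|\partial_pk_{ij}|\le C(1+|i|)^{3/2}\Big(\sum_j\frac{(\partial_pk_{ij})^2}{P_{ij}}\Big)^{1/2}.$$
Hence $G_{22}\ge c\sum_i\pi_i|i|$, and the first assertion is proved.

Assume from here to the end of Appendix A.6 that the mean is finite. We claim that
\begin{equation}\label{key}
\sum_{i,j}\pi_i\big(\sqrt{k_{0j}}+\sqrt{k_{ij}}\big)\,\sigma_{ij}\log(2+|j|)<\infty .
\end{equation}
The part with $k_{0j}$ is finite because $k_{0j}\le Ce^{-c|j|}$ and $\sigma_{ij}\le Cm_{ij}$. For the other part, fix $i$ and let $z_j=1+|\delta_0j-p_0i|/\sqrt{1+|i|}$. Then $\sigma_{ij}\le C(1+|i|)^{1/2}z_j$ and $\log(2+|j|)\le C(1+|i|)^{1/4}z_j$. By Lemma \ref{kernel}(b),
$$\sum_j\sqrt{k_{ij}}\,z_j^2\le\Big(\sum_jk_{ij}z_j^6\Big)^{1/2}\Big(\sum_jz_j^{-2}\Big)^{1/2}\le C(1+|i|)^{1/4}.$$
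So row $i$ contributes at most $C\pi_i(1+|i|)$, and \eqref{key} holds.

We have $A_j^{-1/2}\le C(\sqrt{k_{0j}}+\sqrt{a_j})$, from the term $i=0$ of $A_j$, and $w_{ij}\sqrt{a_j}\le\sqrt{k_{ij}}$. Since $\dot k_{ij}/P_{ij}=w_{ij}s_{ij}$, \eqref{key} implies
\begin{equation}\label{Bsum}
\sum_{j\in\mathcal F}A_j^{-1/2}\sum_i\pi_i\frac{|\dot k_{ij}|}{P_{ij}}<\infty .
\end{equation}
In particular, $\sum_{\mathcal F}|B_j|A_j^{-1/2}$, $\sum|c_j|$ and $\sum_{\mathcal F} A_j|c_j|^2$ are finite. By \eqref{Gstar} and Lemma \ref{kernel}(d), $G_*$ is positive definite.

Finally, $b_j(y,h)-b_j(y,h')=-\lambda_jc_j^\top(h-h')$ for some $\lambda_j\in[0,1]$. Hence $\Phi_y$ is Lipschitz, and
$$(h-h')^\top(\Phi_y(h)-\Phi_y(h'))\ge(h-h')^\top G_*(h-h')\ge c|h-h'|^2 .$$
For small $u>0$, the map $h\mapsto h-u\Phi_y(h)$ is therefore a contraction, so $\Phi_y$ has a unique zero. The last display and the bound $|\Phi_y(h)-\Phi_{y'}(h)|\le\|y-y'\|$ give \eqref{lip}. \hfill$\square$

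\subsection{Expansion of the Profile Score}
The first lemma is deterministic. Let $u=(u_t)$ be a family of at most $n$ positive numbers. Let $\alpha=\alpha(u)$ be the unique maximizer of $\sum_t\log(u_t+x)-nx$ over $x\ge0$, and put $v_t=u_t/(u_t+\alpha)$. The first-order condition is
\begin{equation}\label{kkt}
\sum_t\frac1{u_t+\alpha}\le n,\quad\text{with equality if }\alpha>0 .
\end{equation}
It follows that
\begin{equation}\label{kkt2}
n\alpha=\sum_t(1-v_t)\le n,\qquad v_t\le nu_t,\qquad\sum_tv_tF_t\le n\max_tu_tF_t\quad\text{for all }F_t\ge0 .
\end{equation}

\begin{lemma}\label{stab}
Let $u'$ be a second positive family on the same index set, with corresponding $\alpha'$ and $v'$. Put $\rho_t=\min\{1,|\log(u'_t/u_t)|\}$. Then
$$\sum_t\Big(\frac{\alpha'-\alpha}{u_t+u_t'+\alpha+\alpha'}\Big)^2+\sum_t\frac{(v_t-v_t')^2}{v_t+v_t'}\le22\sum_t\rho_t^2(v_t+v_t').$$
\end{lemma}
\begin{proof}
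By symmetry, let $d=\alpha'-\alpha\ge0$. Put $x_t=d/(u_t+\alpha')$ and $D=\sum\rho_t^2(v_t+v_t')$. We first show that $\sum x_t^2\le4D$. We may assume that $d>0$. Then \eqref{kkt} gives $\sum(u_t+\alpha)^{-1}\le\sum(u'_t+\alpha')^{-1}$. Subtracting $\sum(u_t+\alpha')^{-1}$ and multiplying by $d$, we get
$$\sum_tx_t^2\le\sum_t\frac{d^2}{(u_t+\alpha)(u_t+\alpha')}\le\sum_t\frac{d\,(u_t-u_t')}{(u_t'+\alpha')(u_t+\alpha')}.$$
If $\rho_t<1$, then $|u_t-u_t'|\le2\rho_tu_t'$, and the term on the right is at most $2x_t\rho_tv_t'\le x_t^2/2+2\rho_t^2v_t'$. If $\rho_t=1$, the term is at most $v_t$, because $d\le\alpha'$. Hence $\sum x_t^2\le\frac12\sum x_t^2+2D$, as claimed. This bounds the first sum of the lemma by $4D$.

Let $v_t''=u_t/(u_t+\alpha')\le v_t$. Then $v_t-v_t''=v_tx_t$. Since $|\log(v_t''/v_t')|\le|\log(u_t/u_t')|$, we also have $|v_t''-v_t'|\le\rho_t\max(v_t'',v_t')$. So $|v_t-v_t'|\le(v_t+v_t')(x_t+\rho_t)$, and the second sum is at most $4\sum x_t^2+2D\le18D$.
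\end{proof}

Let $\out$ denote summation over those $1\le t\le n$ with $\max(|Z_{t-1}|,|Z_t|)>L$. We call random variables $R_{nL}$ \emph{negligible} if $\lim_{L\to\infty}\limsup_{n\to\infty}P(|R_{nL}|>\epsilon)=0$ for each $\epsilon>0$. Write $\bar a_j=\tilde a_j(\eta_0)$ and $\bar w_t=\tilde w_t(\eta_0)$.

\begin{lemma}\label{noise}
For each $j$, $\sqrt n(\bar a_j-a_j)$ is $O_p(1)$, and it is $o_p(1)$ if $j\notin\mathcal F$. Moreover, $n^{-1/2}\out|\bar w_t-w_t|\sigma_t$ is negligible.
\end{lemma}
\begin{proof}
Fix $j$ and a nonrandom $x\ge0$. Put
$$\Lambda(x)=\col\log\frac{k_t+x}{P_t}-n(x-a_j),\qquad D(x)=\sum_{t=1}^n\Big(\sqrt{k_{Z_{t-1}j}+x}-\sqrt{P_{Z_{t-1}j}}\Big)^2 .$$
Given the past and $Z_{t-1}=i$, the $t$th factor of $e^{\Lambda(x)/2}$ has mean
$$\Big(1-P_{ij}+\sqrt{P_{ij}(k_{ij}+x)}\Big)e^{-(x-a_j)/2}\le\exp\Big\{-\tfrac12\big(\sqrt{k_{ij}+x}-\sqrt{P_{ij}}\big)^2\Big\}.$$
Hence $Ee^{(\Lambda(x)+D(x))/2}\le1$. The function $\Lambda$ is concave, vanishes at $a_j$ and is largest at $\bar a_j$. Therefore
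\begin{equation}\label{hell}
P\big(x\text{ lies between }a_j\text{ and }\bar a_j,\ D(x)\ge z\big)\le e^{-z/2}.
\end{equation}

If $j\notin\mathcal F$, then $a_j=0$. For $x=\epsilon/\sqrt n$, the terms of $D(x)$ with $|Z_{t-1}|\le L$ have a sum tending to $\frac14\epsilon^2\sum_{|i|\le L}\pi_i/P_{ij}$. This is unbounded in $L$, so $D(x)\to\infty$. By \eqref{hell}, $\sqrt n\,\bar a_j=o_p(1)$.

For general $j$, put $\zeta_j=\sqrt n\,|\sqrt{k_{0j}+\bar a_j}-\sqrt{k_{0j}+a_j}|$. Let $\Omega_n$ be the event that at least $n\pi_0/2$ of $Z_0,\dots,Z_{n-1}$ equal $0$. Then $P(\Omega_n)\to1$. Apply \eqref{hell} to the at most two values $x\ge0$ with $\sqrt{k_{0j}+x}=\sqrt{k_{0j}+a_j}\pm z/\sqrt n$. This gives $P(\zeta_j\ge z,\Omega_n)\le2e^{-\pi_0z^2/4}$. A union bound yields
\begin{equation}\label{zeta}
\sup_j\frac{1+\zeta_j^2}{\log(2+|j|)}=O_p(1).
\end{equation}
By the definition of $\zeta_j$,
$$|\bar a_j-a_j|\le2\zeta_jn^{-1/2}\big(\sqrt{k_{0j}}+\sqrt{\bar a_j}\big)+\zeta_j^2/n,$$
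which proves the first assertion.

If $Z_t=j$, then $|\bar w_t-w_t|=\bar w_t|\bar a_j-a_j|/P_t$. Now $\bar w_t\le1$ and $2\bar w_t\sqrt{\bar a_j}\le\sqrt{k_t}$, while $\bar w_t\le\sqrt{nk_t}$ by \eqref{kkt2}. Thus
\begin{equation}\label{point}
|\bar w_t-w_t|\le\frac{2(1+\zeta_j^2)\big(\sqrt{k_{0j}}+\sqrt{k_t}\big)}{\sqrt n\,P_t}\qquad(Z_t=j).
\end{equation}
So $n^{-1/2}\out|\bar w_t-w_t|\sigma_t$ is at most twice the supremum in \eqref{zeta} times
$$\frac1n\out\frac{\big(\sqrt{k_{0Z_t}}+\sqrt{k_t}\big)\sigma_t\log(2+|Z_t|)}{P_t}.$$
The mean of this variable is the part of the convergent series \eqref{key} with $\max(|i|,|j|)>L$.
\end{proof}

Define $Y_n=(S_n,(\xi_{nj})_{j\in\mathcal F})$ by
\begin{equation}\label{scores}
S_n=\frac1{\sqrt n}\sum_{t=1}^n(w_ts_t-e_1),\qquad\xi_{nj}=\frac1{\sqrt n}\sum_{t=1}^n\Big(\frac{\one\{Z_t=j\}}{P_t}-1\Big).
\end{equation}
The summands are martingale differences with covariances \eqref{cov}.

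\begin{lemma}\label{expand}
Let $\eta_n\in U$ be random with $\eta_n\to\eta_0$ in probability. Put $h_n=\sqrt n(\eta_n-\eta_0)$, $r_n=1+|h_n|$, $a_j'=\tilde a_j(\eta_n)$ and $w_t'=\tilde w_t(\eta_n)$. Then

(a) $(r_n\sqrt n)^{-1}\out|w_t'-w_t|\sigma_t$ is negligible;

(b) $\sqrt n(a_j'-a_j)=b_j(Y_n,h_n)+o_p(r_n)$ for each $j$;

(c) $\sqrt n\,\Psi_n(\eta_n)=-\Phi_{Y_n}(h_n)+o_p(r_n)$.
\end{lemma}
\begin{proof}
(a) Put $\tau_{ij}=m_{ij}+\sigma_{ij}^2\le Cm_{ij}^2$. On $\mathcal D$ we have $m_{ij}^2\le C(1+|i|)(1+|j|)$. By Lemma \ref{kernel}(a,b),
\begin{equation}\label{tau}
\sum_{(i,j)\in\mathcal D}\pi_iP_{ij}\tau_{ij}\le\sum_{i,j}\pi_ik_{ij}\tau_{ij}+C\sum_i\pi_i(1+|i|)\sum_ja_j(1+|j|)<\infty .
\end{equation}
Outside $\mathcal D$, we use the last inequality of \eqref{kkt2} for each $j$, together with Lemma \ref{kernel}(c). This gives
$$Q_{nL}:=\sup_{\eta\in U}\frac1n\out\tilde w_t(\eta)\tau_t\le\frac1n\out\tau_t\one\{(Z_{t-1},Z_t)\in\mathcal D\}+C\sum_{\max(|i|,|j|)>L}m_{ij}^2e^{-cm_{ij}} .$$
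So $Q_{nL}$ is negligible, and the corresponding supremum with the sum over all $t$ is $O_p(1)$.

Let $k_t'=k_t(\eta_n)$ and $\rho_t=\min\{1,|\log(k_t'/k_t)|\}$. By Lemma \ref{kernel}(a),
$$|\log(k_t'/k_t)|\le|h_n||s_t|/\sqrt n+C|h_n|^2m_t/n.$$
Applying $\min(1,x)\le\sqrt x$ to the second term gives $\rho_t^2\le C|h_n|^2\tau_t/n$. Consequently
\begin{equation}\label{rho}
\sum_{t=1}^n\rho_t^2(\bar w_t+w_t')=O_p(r_n^2).
\end{equation}
Apply Lemma \ref{stab} for each $j$, add the results, and use the Cauchy--Schwarz inequality:
$$\out|w_t'-\bar w_t|\sigma_t\le\Big(\sum_{t=1}^n\frac{(w_t'-\bar w_t)^2}{w_t'+\bar w_t}\Big)^{1/2}(2nQ_{nL})^{1/2}=O_p(r_n)\sqrt{nQ_{nL}} .$$
The $O_p$ factor does not depend on $L$. Together with Lemma \ref{noise}, this proves (a).

(b) Fix $j$. The number of $t\le n$ with $Z_t=j$ is asymptotic to $n\pi_j$, and in Lemma \ref{stab} we have $u_t+u_t'+\alpha+\alpha'\le4$. So \eqref{rho} and Lemma \ref{noise} give $\sqrt n(a_j'-a_j)=O_p(r_n)$. In particular, $a_j'\to a_j$ in probability.

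Suppose that $j\notin\mathcal F$. Then $n^{-1}\col(k_t+k_t'+\bar a_j+a_j')^{-2}\to\infty$ in probability, because the terms with $|Z_{t-1}|\le L$ contribute $\frac14\sum_{|i|\le L}\pi_i/P_{ij}+o_p(1)$. Lemma \ref{stab} and \eqref{rho} now give $\sqrt n(a_j'-\bar a_j)=o_p(r_n)$, and (b) follows from Lemma \ref{noise}.

Suppose that $j\in\mathcal F$, and let $L\ge|j|$. For $t$ with $Z_t=j$, put $u_t=k_t'$ if $|Z_{t-1}|\le L$ and $u_t=k_t$ otherwise. Let $\alpha_L=\alpha(u)$. Compare $u$ with $k'$ in Lemma \ref{stab}. They differ only when $|Z_{t-1}|>L$, so by \eqref{kkt2} the right side of that lemma is at most
$$C|h_n|^2\sup\{m_{ij}^2k_{ij}(\eta):|i|>L,\ \eta\in U\}.$$
By Lemma \ref{kernel}(c), the supremum is finite and tends to $0$ as $L\to\infty$. Hence $\sqrt n(\alpha_L-a_j')/r_n$ is negligible, and $\alpha_L\to a_j$ in probability for each $L$. We have the identity
\begin{equation}\label{ident}
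\frac1{\sqrt n}\Big(\col\frac1{u_t+\alpha_L}-n\Big)=\xi_{nj}-\hat B-\sqrt n(\alpha_L-a_j)\hat A,
\end{equation}
where
$$\hat A=\frac1n\col\frac1{P_t(u_t+\alpha_L)},\qquad\hat B=\frac1{\sqrt n}\col\frac{u_t-k_t}{P_t(u_t+\alpha_L)} .$$
Only finitely many values of $Z_{t-1}$ contribute to $\hat B$. Thus $\hat B=h_n^\top B_j^L+o_p(r_n)$, with $B_j^L=\sum_{|i|\le L}\pi_i\dot k_{ij}/P_{ij}$. In $\hat A$, the terms with $Z_{t-1}=i$ contribute $\pi_i/P_{ij}+o_p(1)$. On the event $\alpha_L\ge a_j/2$, whose probability tends to one, each summand with $|Z_{t-1}|>L$ is at most $2/P_t^2$. Since $E[\one\{Z_t=j\}/P_t^2]=A_j<\infty$, it follows that $\hat A\to A_j$ in probability.

By \eqref{kkt}, the expression \eqref{ident} is nonpositive, and it is zero if $\alpha_L>0$. If $a_j>0$, then $\sqrt n(\alpha_L-a_j)=(\xi_{nj}-\hat B)/\hat A$ with probability tending to one. If $a_j=0$, then $\sqrt n\,\alpha_L=\max\{\xi_{nj}-\hat B,0\}/\hat A$. Letting $n\to\infty$ and then $L\to\infty$ proves (b).

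(c) We have
$$\sqrt n\,\Psi_n(\eta_n)-S_n=n^{-1/2}\sum_{t=1}^n\{w_t's_t(\eta_n)-w_ts_t\}.$$
By Lemma \ref{kernel}(a), the terms with $\max(|Z_{t-1}|,|Z_t|)>L$ contribute at most
$$n^{-1/2}\out|w_t'-w_t|\sigma_t+C|h_n|\,n^{-1}\out m_t .$$
After division by $r_n$, this is negligible by (a) and because $Em_t<\infty$.

The remaining terms involve finitely many pairs $(i,j)$, and $w_t's_t(\eta_n)=\dot k_t(\eta_n)/(k_t'+a'_{Z_t})$. By Taylor's formula, the ergodic theorem and (b), they contribute
$$\sum_{|i|,|j|\le L}\pi_i\Big(\ddot k_{ij}-\frac{\dot k_{ij}\dot k_{ij}^\top}{P_{ij}}\Big)h_n-\sum_{|j|\le L}B_j^Lb_j(Y_n,h_n)+o_p(r_n).$$
As $L\to\infty$, the matrix multiplying $h_n$ tends to $-G$. Indeed, $\sum_j\ddot k_{ij}=0$, and $\sum\pi_i|\ddot k_{ij}|\le C\sum\pi_ik_{ij}\tau_{ij}<\infty$ by \eqref{tau}. Finally, put $B_j^L=0$ for $|j|>L$. Since $|B_j|\le C\sqrt{A_j}$,
$$\frac1{r_n}\sum_j|B_j-B_j^L|\,|b_j(Y_n,h_n)|\le\sum_{j\in\mathcal F}\frac{|B_j-B_j^L|}{\sqrt{A_j}}\Big(\frac{|\xi_{nj}|}{\sqrt{A_j}}+C\Big).$$
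We have $E\xi_{nj}^2\le A_j$. By \eqref{Bsum}, the mean of the right side tends to $0$ as $L\to\infty$, uniformly in $n$. This proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{main}}
(a) By Theorem \ref{cons}, we may apply Lemma \ref{expand} to $\eta_n=\hat\eta_n$, after changing it on an event of vanishing probability. By \eqref{lik}, $\Phi_{Y_n}(h_n)=o_p(1+|h_n|)$. So \eqref{lip} gives $h_n-H(Y_n)=o_p(1+|h_n|)$. Since $H(0)=0$ and $E\|Y_n\|\le C$, we have $H(Y_n)=O_p(1)$. It follows that $h_n=O_p(1)$ and
$$h_n=H(Y_n)+o_p(1),\qquad\sqrt n(a_j'-a_j)=b_j(Y_n,H(Y_n))+o_p(1).$$

By the martingale central limit theorem, the finite-dimensional laws of $Y_n$ converge to those of $Y$. Setting the coordinates with $|j|>L$ to zero changes $Y_n$ and $Y$ in $\|\cdot\|$ by a variable with mean at most $\sum_{j\in\mathcal F,|j|>L}|B_j|A_j^{-1/2}$. This tends to $0$ as $L\to\infty$. By \eqref{lip}, the finite-dimensional laws of $(h_n,\sqrt n(a'-a))$ therefore converge to those of $(H,(b_j(Y,H))_j)$.

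The first identity in \eqref{kkt2} gives
$$\sqrt n(a_j'-a_j)=a_j\xi_{nj}-n^{-1/2}\col(w_t'-w_t),$$
where $a_j\xi_{nj}$ is read as $0$ if $a_j=0$. By Lemma \ref{expand}(a), the $\ell^1$ norm of the second term over $|j|>L$ is negligible. Also $E(a_j\xi_{nj})^2\le a_j$. So the $\ell^2$ norm of the first term over $|j|>L$ is negligible, and so is its $\ell^1$ norm if $\sum\sqrt{a_j}<\infty$. This gives convergence in the stated spaces. Part (a) now follows from
$$\hat g_n-g_0=\frac{a'-a+(\hat\phi_n-\phi_0)g_0}{1-\hat\phi_n}.$$

(b) If $\mathcal A$ is empty, the limit is linear in $Y$, hence Gaussian. Otherwise fix $j\in\mathcal A$. The $j$th coordinate of the limit of $\sqrt n(\hat g_n-g_0)$ is a positive multiple of $\varphi(Y)$, where $\varphi(y)=b_j(y,H(y))\ge0$. A nonnegative normal variable is constant, so it suffices to show that $\varphi(Y)$ is unbounded.

Let $X=\xi_j-e_1^\top S$ and $y^*=E[XY]$. By \eqref{cov},
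$$y^*=\big(B_j-Ge_1,\ (A_j\one\{l=j\}-B_l^\top e_1)_{l\in\mathcal F}\big).$$
Substitution gives $b_l(y^*,-e_1)=\one\{l=j\}$ and $\Phi_{y^*}(-e_1)=0$. Thus $\varphi(y^*)=1$, and in particular $EX^2>0$. Write $Y=Xy^*/EX^2+Y^\perp$, with $Y^\perp$ independent of $X$. The map $\varphi$ is positively homogeneous, and by \eqref{lip} it is Lipschitz for the seminorm $\|y\|+|\xi_j|$. Hence $\varphi(xy^*+Y^\perp)\to\infty$ almost surely as $x\to\infty$. By independence, $\varphi(Y)$ is unbounded.

(c) If $\mathcal A$ is empty, then $H(y)=G_*^{-1}(S-\sum_jc_j\xi_j)$. So $H$ is centered normal with the covariance of $\psi_t$, where
$$\psi_{ij}=G_*^{-1}\Big(\frac{\dot k_{ij}-c_j}{P_{ij}}-\mu\Big),\qquad\mu=\sum_{i,j}\pi_i(\dot k_{ij}-c_j)=e_1-\sum_jc_j .$$
By the definition of $c_j$,
\begin{equation}\label{orth}
\sum_i\pi_i(\dot k_{ij}-c_j)/P_{ij}=0,\qquad j\in\mathcal F.
\end{equation}
Both $a_j$ and $c_j$ vanish outside $\mathcal F$, and $\phi_0e_1^\top\dot k_{ij}=P_{ij}-a_j$. So \eqref{Gstar} and \eqref{orth} give $\phi_0G_*e_1=\mu$. Hence
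$$E\psi_t\psi_t^\top=G_*^{-1}(G_*-\mu\mu^\top)G_*^{-1}=\Sigma .$$

For a submodel with direction $(h,d)$, we have $E\chi_t=0$, and \eqref{orth} gives $E\psi_t\chi_t=h$. By the Cauchy--Schwarz inequality, $(z^\top h)^2\le z^\top\Sigma z\cdot E\chi_t^2$. Thus no Cram\'er--Rao bound exceeds $z^\top\Sigma z$. The choice $h=z\ne0$, $d=-z_1g_0$ shows that $\Sigma$ is positive definite.

For the reverse inequality, note that $z^\top\psi_{ij}=(h^\top\dot k_{ij}+d_j)/P_{ij}$ with
$$h=\Sigma z,\qquad d_j=-z^\top G_*^{-1}c_j-\phi_0z_1a_j .$$
Here $h_1+\sum d_j=Ez^\top\psi_t=0$. Also $d_j=0$ whenever $a_j=0$, because $\mathcal A$ is empty. Replace $c_j$ by $0$ for $|j|>L$, and add a multiple of $a$ to restore the value of $\sum d_j$. The result is an admissible direction with the same $h$. Since $\sum|c_j|$ and $\sum_{\mathcal F}A_j|c_j|^2$ are finite, its score tends to $z^\top\psi_t$ in $L^2$ as $L\to\infty$. Its Cram\'er--Rao bound therefore tends to $z^\top\Sigma z$. \hfill$\square$

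\subsection{Proof of Proposition \ref{fail}}
Choose $\epsilon>0$ with $\gamma(2+2\epsilon)<\frac12-3\epsilon$. Take integers $n_{l+1}\ge\exp(n_l^3)$ with $n_1$ large, and put $x_l=\lceil n_l^{2+2\epsilon}\rceil$ and $\mu_l=n_l^{-1/2+3\epsilon}$. Let $g_0$ be the mixture that gives weight $\mu_l$ to the point $x_l$, for each $l$, and the remaining positive weight to $q_{(1,1)}$. Its moment of order $\gamma$ is finite, so Theorem \ref{cons} applies.

Suppose that $h_n=\sqrt n(\hat\eta_n-\eta_0)=O_p(1)$, and let $n=n_l\to\infty$. Put $w_t'=\tilde w_t(\hat\eta_n)$. The first coordinate of \eqref{lik} reads $n\hat\phi_n=\sum_tw_t'$. We split this sum at $|Z_t|=n^\epsilon$.

Use the construction of $Z\sim\pi$ in the proof of Lemma \ref{chain}. If $\varepsilon=x_l$, then $|Z|/x_l$ tends in law to $p_0^T>0$. The larger atoms have total weight $o(\mu_l)$. For the other components, the bound $|Z|\le|\varepsilon|+R$ shows that $|Z|>n^\epsilon$ has probability $o(1/n)$. Therefore
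$$\pi\{|i|>n^\epsilon\}=O(\mu_l),\qquad\pi\{n^\epsilon<|i|\le n^{2+\epsilon}\}=o(\mu_l).$$
The binomial term in \eqref{rep} and Lemma \ref{kernel}(c) give $k_{ij}(\eta)\le C(1+|j|)^{-1/2}$ on $U$. By \eqref{kkt2}, $w_t'\le Cn^{-\epsilon/2}$ when $|Z_t|>n^{2+\epsilon}$. Hence
$$\sum_{t:|Z_t|>n^\epsilon}w_t'=o_p(n\mu_l).$$

The bounds \eqref{zeta} and \eqref{point} use no moment condition. Since $E\col P_t^{-1}=n$, they give $\sum_{|Z_t|\le n^\epsilon}|\bar w_t-w_t|=O_p(n^{1/2+\epsilon}\log n)$. Next, $\rho_t\le C|h_n|m_t/\sqrt n$, and $m_{ij}^2k_{ij}(\eta)\le C(1+|j|)^2$ on $U$. So \eqref{kkt2} gives $\sum_{|Z_t|\le n^\epsilon}\rho_t^2(\bar w_t+w_t')=O_p(n^{3\epsilon})$. By Lemma \ref{stab} and the Cauchy--Schwarz inequality, we conclude that
$$\sum_{t:|Z_t|\le n^\epsilon}|w_t'-w_t|=O_p(n^{1/2+2\epsilon})=o_p(n\mu_l).$$

Finally, $w_t\one\{|Z_t|\le n^\epsilon\}$ lies in $[0,1]$. Its conditional mean given the past is at most $\phi_0$, and for large $l$ it is at most $\phi_0/2$ when $Z_{t-1}=x_l$. The value $x_l$ enters as an innovation $(1-\phi_0+o_p(1))n\mu_l$ times, and the martingale part of the sum is $O_p(\sqrt n)$. Altogether,
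$$\hat\phi_n\le\phi_0-\big\{\tfrac12\phi_0(1-\phi_0)+o_p(1)\big\}\mu_l .$$
Since $\sqrt n\,\mu_l\to\infty$, this contradicts $h_n=O_p(1)$. \hfill$\square$

\end{document}
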